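# No-Regret Active Perception in a Single Non-Gaussian Scene

Claude

*Autonomous unpublished manuscript*

**Abstract—** A robot predicts the information gain of a route from a model of the scene, and that model may be wrong. We ask whether it can still collect, in one mission through one scene, almost as much information as the best route for the true model. We prove that it can when its candidate models have bounded posterior covariance under Gaussian noise. This covers strongly log-concave priors and weakly coupled occupancy maps, with no assumption of stationarity or locality. Suppose that the description length of the models, plus the relative entropy from the truth to the nearest one, is at most $\eta$ per site. The regret on $n$ sites is then $O(ne^{-c\sqrt{\log(1/\eta)}})$, including all travel spent on learning. If the readings are strongly log-concave, the bound holds against every closed-loop policy. A lower bound shows that the minimax regret at budget $T=n/2$ is $Te^{-\Theta(\sqrt{\log T})}$. Without the covariance condition, two models suffice to force linear regret. The main tool is a dimension-free reverse data-processing inequality for Gaussian noise.

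## I. INTRODUCTION

He, Tao, Spasojevic, Vijay Kumar and Chaudhari [1] describe exploration as a game in which Nature supplies erroneous information gains and the robot learns to correct them. The robot's goal is to minimize its uncertainty about the scene at the end of the mission. Their analysis compares choices within each episode, given the history that the robot actually produced. Their bound also has a term linear in the horizon, whose removal the revised version of [1] proposes as future work.

We study the end-of-mission goal directly. The erroneous gains come from wrong priors on the scene. The competitor knows the true prior and plans its entire mission with it.

The difficulty is that the scene is never redrawn. The value of a route depends on the redundancy among all of its readings, and the robot can afford only one full route. It must therefore detect this redundancy from a negligible part of the scene. Our contributions are the following.

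- We show that a random survey of a vanishing fraction of the sites predicts the information gain of **all sets of sites simultaneously**, to within $o(n)$ (Sections IV-A and IV-B).
- We turn any planner for a known model into a robot with the same approximation ratio for an unknown, misspecified model, up to $o(n)$. For strongly log-concave readings, we match the best closed-loop policy (Section IV-C).
- We prove that the rate is optimal up to the constant in its exponent, and that the assumption on the models cannot simply be dropped (Section IV-D).

### A. Related Work

*1) Gaussian processes:* Near-optimal placement and path planning are well understood for a known covariance [2], [3]. For unknown kernel parameters, Krause and Guestrin [4] bound the advantage of sequential designs and analyze an exploration phase. Hoang et al. [5] approximate the Bayes-optimal policy. The dependence of error bounds on correct hyperparameters is discussed in [6]. We share the explore-then-exploit structure of [4], but our models need not be determined by pairwise correlations.

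*2) General scene models:* Sequential information maximization [7], adaptive path planning [8] and placement with diffusion priors [9] allow non-Gaussian scenes, but take the prior as given. We know of no earlier sublinear bound on whole-mission regret for a general class of unknown, dependent, non-Gaussian priors.

*3) Heat flow and transport:* Our main inequality uses the logarithmic convexity method for backward uniqueness [10]. The closest work is by Klartag and Putterman [11] and Klartag and Ordentlich [12]. They prove that the $\chi^2$ divergence to a log-concave measure is log-convex along the heat flow. The corresponding statement for relative entropy is left unproved in [12]. The $\chi^2$ result does not suffice here, because that divergence is typically exponential in $n$. We work with the variance of the *logarithm* of the likelihood ratio and control the resulting nonlinear term.

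Our assumption is a variant of semi-log-concavity [13]. We also borrow heat-flow transport [14], [15], Wasserstein continuity of entropy [16], the triangular proof of Talagrand's inequality [17], [18], and the link between risk-sensitive and robust control [19].

## II. PROBLEM FORMULATION

Let $V$ be a set of $n$ sites with a metric $d$, where distinct sites are at distance at least one. A route is a sequence $v_1,\dots,v_s$ of distinct sites. Its cost is $1+\sum_{i<s}d(v_i,v_{i+1})$.

We assume that any $m$ sites can be visited at cost at most $h\sqrt{mn}$. On a square grid this holds with an absolute constant $h$, by sweeping strips of width about $\sqrt{n/m}$. It also holds for sensor placement, where all distances equal one.

**Definition 2.1 (Single-Scene Game):** The robot knows a set $\mathcal P$ of $M$ priors on $\mathbb R^V$ and a budget $T$.

1. Nature chooses a prior $Q$ with finite second moments, possibly outside $\mathcal P$. It draws one scene $\xi\sim Q$ and sets $y=\xi+w$, with independent noise $w\sim N(0,I)$.
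2. The robot follows a route of cost at most $T$ and reads $y_v$ at each of its sites. Its policy $\pi$ may use earlier readings and private randomness.
3. The payoff is $I_Q(\pi)=I(\xi;Z)$, where $Z$ is the robot's transcript.

For discrete scenes, maximizing this payoff is the same as minimizing $H(\xi\mid Z)$, the objective in [1]. For a fixed set $S$, write $I_Q(S)=I(\xi;y_S)$. A model $P$ predicts the possibly erroneous gain $I_P(S)$.

Let $\mathrm{OPT}_Q$ be the best payoff of a fixed route. Let $\mathrm{OPT}^*_Q\ge \mathrm{OPT}_Q$ be the supremum over all policies.

For a prior $P$, let $P_t$ be the law of $\xi+\sqrt t\,g$, where $g\sim N(0,I)$ is independent of $\xi\sim P$. Its density is $p_t$, and its marginal density on $S$ is $p_{t,S}$. Thus $P_1$ is the law of the readings.

**Definition 2.2 (Stable Prior):** A prior is *$\kappa$-stable* if $\mathbb E\xi_v^2\le\kappa$ for all $v$ and
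$$\operatorname{Cov}(\xi\mid \xi+\sqrt t\,g=x)\preceq\kappa I\qquad\text{for all }t\ge\tfrac12,\ x\in\mathbb R^V.$$

Section V gives examples. For the upper bounds, every model in $\mathcal P$ is $\kappa$-stable, and the robot knows a number $\eta\le1/e$ such that
$$\min_{P\in\mathcal P}D(Q_1\|P_1)+\log(2M)\le\eta n. \tag{1}$$
Here $D$ is relative entropy, and logarithms are natural. The true prior need not be stable. We write
$$\ell=\log(1/\eta),\qquad \omega(K)=\sqrt{nK}+K.$$
Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$ and $h$. They may change between occurrences.

The *realized gain* of a set $S$ under a model $P$ is
$$G_P(S,y)=-\log p_{1,S}(y_S)-\tfrac{|S|}{2}\log(2\pi e).$$
If a deterministic policy $\pi$ ends with the set $S$, its transcript has density $p_{1,S}(y_S)$ under $P$. The noise at a new site is independent of the decision to read it. Hence $I_Q(\pi)=\mathbb E_QG_Q(S,y)$, and data processing gives
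$$I_Q(\pi)\le \mathbb E_QG_P(S,y)\le I_Q(\pi)+D(Q_1\|P_1). \tag{2}$$
Conditioning on the private randomness shows that deterministic policies suffice in $\mathrm{OPT}^*_Q$.

## III. ACTIVE PERCEPTION ALGORITHM

### A. Information Gain Prediction

The robot converts accurate readings at a few sites into very noisy readings at every site. It does so by Doeblin's splitting of a channel. Set
$$\varepsilon=e^{-\sqrt\ell},\qquad \sigma=\ell/\varepsilon,\qquad\tau=1+\sigma^2.$$
Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\psi(x)=\varphi_\sigma(|x|+\ell)$. Then $\psi(x)\le\varphi_\sigma(x-a)$ whenever $|a|\le\ell$. Moreover,
$$\rho:=1-\int\psi=\Pr(|N(0,1)|\le\varepsilon)\le\varepsilon.$$
Write $\bar y_v$ for $y_v$ clipped to $[-\ell,\ell]$.

> **Algorithm 1: Survey and Fit**
>
> 1. Put each site in $R$ independently with probability $\rho$. Read $R$ along a shortest route.
> 2. For $v\in R$, draw $x_v$ from the density $(\varphi_\sigma(\cdot-\bar y_v)-\psi)/\rho$.
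> 3. For $v\notin R$, draw $x_v$ from the density $\psi/(1-\rho)$.
> 4. Return $\hat P\in\arg\max_{P\in\mathcal P}p_\tau(x)$.

The draws are made independently. Averaging over $R$ gives the exact identity
$$x\mid y\ \sim\ N(\bar y,\sigma^2I). \tag{3}$$
The corrected prediction for a set $S$ is $I_{\hat P}(S)$.

### B. Informative Path Planning

Each model $P$ has a deterministic plan $\pi_P$ with budget $T$. We consider two kinds.

- An *open-loop plan* is a route $S_P$ with $I_P(S_P)\ge\gamma\,\mathrm{OPT}_P$. It may come from any planner with approximation ratio $\gamma\in(0,1]$.
- A *closed-loop plan* is a policy minimizing $\mathbb E_P\exp(-\lambda G_P(S,y))$, for a small $\lambda>0$. It exists by backward induction.

The exponential objective protects the plan against readings that are atypical for $P$. This matters because even a good fit may be far from the truth in total variation.

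### C. Combined Algorithm

> **Algorithm 2: Survey, Fit and Plan**
>
> 1. Run Algorithm 1.
> 2. Run $\pi_{\hat P}$ from an empty history. When it requests a surveyed site, supply the stored reading.
> 3. In either phase, halt before the total cost would exceed $T$.

We denote this policy by $\hat\pi$. It never needs to be told a true information gain.

## IV. ANALYSIS

All proofs are in the Appendix.

### A. Reverse Data Processing

Adding noise can only decrease relative entropy. For stable priors, it cannot remove a discrepancy of order $n$.

**Theorem 4.1:** For all $\kappa$-stable priors $P,\tilde P$ on $\mathbb R^n$ and all $\tau\ge1$,
$$\frac{D(P_1\|\tilde P_1)}{n}\le C\left(\frac{D(P_\tau\|\tilde P_\tau)}{n}\right)^{c/\log(2\tau)}.$$
The constants depend only on $\kappa$, and we may take $c\le\log2$.

### B. Prediction for All Routes

**Theorem 4.2:** Algorithm 1 reads at most $ne^{-\sqrt\ell}$ sites in expectation, and
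$$\mathbb E\max_{S\subseteq V}\big|I_{\hat P}(S)-I_Q(S)\big|\le Cne^{-c\sqrt\ell}.$$

### C. Regret of the Whole Mission

**Theorem 4.3 (Active Perception without Regret):**

(a) With open-loop plans,
$$I_Q(\hat\pi)\ge\gamma\,\mathrm{OPT}_Q-Cne^{-c\sqrt\ell}.$$

(b) Suppose also that $-\nabla^2\log p_1\succeq\alpha I$ for every $P\in\mathcal P$, where $\alpha>0$. With closed-loop plans and a suitable $\lambda=\lambda(\kappa,\alpha,\eta)$,
$$I_Q(\hat\pi)\ge\mathrm{OPT}^*_Q-Cne^{-c\sqrt\ell}.$$
In this part, the constants may also depend on $\alpha$.

*Remark 4.1:* Let $T$ be a fixed fraction of $n$. The additive loss is $o(T)$ whenever the left side of (1) is $o(n)$. It is $O(Te^{-c\sqrt{\log T}})$ when that quantity is at most $n^{0.99}$. Thus $\mathcal P$ may contain $\exp(n^{0.9})$ unrelated models.

### D. Lower Bounds

**Theorem 4.4:** Let $n=2T$, with $T$ sufficiently large. Suppose that $V$ splits into two halves, each covered by a route of cost $T$. The following hold with absolute constants.

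(a) There is a class of $2$-stable priors with $\log M\le C(\log T)^{3/2}$, satisfying the hypothesis of Theorem 4.3(b) with $\alpha=1/3$, such that every policy has
$$\max_{Q\in\mathcal P}\big(\mathrm{OPT}_Q-I_Q(\pi)\big)\ge Te^{-C\sqrt{\log T}}.$$

(b) There are two centered priors with $\operatorname{Cov}(\xi)\preceq2I$ such that every policy has regret at least $cT$ under one of them.

*Remark 4.2:* Part (b) shows that a bound on the prior covariance cannot replace the bound on the posterior covariance. Both parts allow the robot unlimited computation.

## V. RESULTS FOR SPECIFIC MODELS

### A. The Minimax Rate

Consider sensor placement, or a square grid of even side, with $n=2T$. Fix $\kappa\ge2$. Allow any class of $\kappa$-stable priors that contains the truth and has $\log M\le T^{0.9}$. Theorems 4.3 and 4.4 give
$$\sup_{\mathcal P}\ \inf_\pi\ \max_{Q\in\mathcal P}\big(\mathrm{OPT}_Q-I_Q(\pi)\big)=T\exp\big(-\Theta(\sqrt{\log T})\big).$$
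The same rate holds against $\mathrm{OPT}^*_Q$ for classes that satisfy Theorem 4.3(b) with a fixed $\alpha\le1/3$. The regret is sublinear, but it is not $O(T^{1-c})$ for any $c>0$.

The lower-bound construction explains this rate. It uses interactions among $k$ sites that change the information by $e^{-\Theta(k)}$ per site. These stay invisible until roughly a fraction $T^{-1/k}$ of the sites has been read. The two quantities balance at $k\approx\sqrt{\log T}$.

### B. Continuous Fields

Let the prior have density $e^{-U}$ with $\nabla^2U\succeq I/\kappa$ and $\mathbb E\xi_v^2\le\kappa$. Every posterior in Definition 2.2 satisfies the same Hessian bound, so its covariance is at most $\kappa I$ [20]. Both parts of Theorem 4.3 apply, with $\alpha=1/(1+\kappa)$. This includes nonstationary centered Gaussian fields whose covariance has bounded operator norm.

### C. Correlated Occupancy Maps

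Let $\xi=as$, where $s\in\{\pm1\}^V$ has probability proportional to
$$\exp\Big(\sum_{u<v}J_{uv}s_us_v+\sum_v\theta_vs_v\Big),\qquad \max_v\sum_u|J_{uv}|\le J_0<1.$$
Gaussian readings change only the fields $\theta_v$. The Dobrushin–Föllmer estimate gives $\operatorname{Cov}(s)\preceq I/(1-J_0)$ for all fields [21]. The prior is therefore stable with $\kappa=a^2/(1-J_0)$. The interactions need not respect the geometry of $V$.

Theorem 4.3(a) applies at every fixed signal level $a$. Part (b) applies when $\kappa<1$, with $\alpha=1-\kappa$, by (4) below.

## VI. DISCUSSION

For stable models, a small survey corrects the predicted information gain of every route, and a robot with the wrong model loses only a vanishing amount of information per site.

The results have several limits. The bounds are additive in $n$, so they concern missions whose information is comparable to the size of the scene. The constants grow quickly with $\kappa$. We assume exact likelihoods and a point sensor with known Gaussian noise, and we do not model occlusion or report experiments. Nature chooses a prior subject to (1), whereas [1] allows arbitrary bounded errors in the gains. We do not know whether Theorem 4.3(b) holds for all stable priors.

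## APPENDIX

### A. Lemmas

**Lemma 6.1 (Regularity):** Let $P$ be $\kappa$-stable and $t\ge1/2$.

(a) $P_t$ is the image of $N(0,I)$ under a $C\sqrt t$-Lipschitz map. Consequently,
$$\operatorname{Var}_{P_t}f\le Ct\,\mathbb E_{P_t}|\nabla f|^2,\qquad D(\nu\|P_t)\le Ct\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{dP_t}\Big|^2,\qquad W_2^2(\nu,P_t)\le Ct\,D(\nu\|P_t).$$

(b) If $\mathbb E|X_S|^2\le(\kappa+t)n$ and $\mathbb E|X_S-X'_S|^2\le tK$, then
$$\mathbb E\big|\log p_{t,S}(X_S)-\log p_{t,S}(X'_S)\big|\le C\omega(K).$$
Here $S$ and $P$ may be random and may depend on $X,X'$.

*Proof:* (a) We follow [14], [15]. Let $\Sigma_t(x)$ be the posterior covariance in Definition 2.2. Differentiation gives
$$\nabla^2\log p_t=-I/t+\Sigma_t/t^2. \tag{4}$$
The field $-\frac12\nabla\log p_t$ is therefore globally Lipschitz. By the heat equation, its flow $X_{s,t}$ carries $P_s$ to $P_t$. By (4), the logarithm of the distance between two trajectories grows at rate at least $1/(2t)-\kappa/(2t^2)$.

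It follows that the inverse of $X_{s,t}/\sqrt t$ is $\sqrt s\,e^{\kappa/(2s)}$-Lipschitz. This inverse carries the law of $\xi/\sqrt t+g$ to $P_s$. Let $t\to\infty$. Tightness keeps these maps bounded at the origin, so Arzelà–Ascoli gives a limit that carries $N(0,I)$ to $P_s$. The Gaussian Poincaré, logarithmic Sobolev and Talagrand inequalities pass to Lipschitz images, with constants multiplied by the squared Lipschitz constant.

(b) Proposition 2 of [16] states that $|\nabla\log p_{t,S}(x)|\le(3|x|+4\mathbb E_P|\xi_S|)/t$ for any prior with a first moment. Integrate this along the segment from $X_S$ to $X'_S$ and apply Cauchy–Schwarz. ∎

**Lemma 6.2 (Frequency of the Log-Likelihood Ratio):** Let $P\ne\tilde P$ be $\kappa$-stable. For $t\ge1/2$, define
$$F_t=\log\frac{\tilde p_t}{p_t},\qquad a(t)=\operatorname{Var}_{P_t}F_t,\qquad b(t)=\mathbb E_{P_t}|\nabla F_t|^2,\qquad N(t)=\frac{t\,b(t)}{a(t)}.$$
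Then $\frac{d}{dt}D(P_t\|\tilde P_t)=-b/2$, and
$$N(t)\le CN(s)\qquad(\tfrac12\le s\le t), \tag{5}$$
$$\frac{N}{2t}-\frac C{t^3}\le-(\log a)'\le\frac{3N}{2t}+\frac C{t^3}. \tag{6}$$

*Proof:* Gaussian convolution is injective, so $a,b>0$.

We first justify the calculus. Both priors have all moments, by Lemma 6.1(a). The likelihood is decreasing in $|\xi-x|$, so posterior moments of $|\xi-x|$ are at most the prior ones. Hence $\log p_t$, $\log\tilde p_t$ and all their derivatives grow at most polynomially in $x$, locally uniformly in $t$ (compare [11, Lemma 2.2]). Since $P_t$ has Gaussian tails, we may differentiate under the integral and integrate by parts.

All expectations, norms and inner products below refer to $P_t$. Put
$$L=\Delta+\nabla\log p_t\cdot\nabla,\qquad \mathcal D=\partial_t-\tfrac12\nabla\log p_t\cdot\nabla.$$
Then $\langle f,Lk\rangle=-\mathbb E[\nabla f\cdot\nabla k]$. The heat equation gives $\frac d{dt}\mathbb Ef=\mathbb E\mathcal Df$ and
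$$\mathcal DF=\tfrac12\big(LF+|\nabla F|^2\big).$$
Since $D(P_t\|\tilde P_t)=-\mathbb EF$, the first claim follows.

Let $u=F-\mathbb EF$ and $r=|\nabla F|^2-b$. By (4), $\|\nabla^2F\|_{\rm op}\le\kappa/t^2$. The Poincaré inequality now bounds the nonlinear term with no factor of $n$:
$$\|r\|^2\le Ct\,\mathbb E|\nabla^2F\,\nabla F|^2\le Cb/t^3. \tag{7}$$

Using $\mathcal D\nabla F=\nabla\mathcal DF+\frac12(\nabla^2\log p_t)\nabla F$ and (4), we obtain
$$a'=-b+\langle u,r\rangle,\qquad b'\le-\|Lu\|^2-\langle Lu,r\rangle+\Big(\frac\kappa{t^2}-\frac1t\Big)b.$$
Set $\Lambda=b/a$ and $z=Lu+\Lambda u$, so that $\|z\|^2=\|Lu\|^2-\Lambda b$. Then
$$a\Lambda'=b'-\Lambda a'\le-\|z\|^2-\langle z,r\rangle+\Big(\frac\kappa{t^2}-\frac1t\Big)b\le\frac{\|r\|^2}4+\Big(\frac\kappa{t^2}-\frac1t\Big)b.$$
Dividing by $b$ and using (7) gives $(\log N)'\le\kappa/t^2+C/t^3$. This is integrable on $[1/2,\infty)$, which proves (5).

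Finally, (7) gives $|\langle u,r\rangle|/a\le\sqrt{C\Lambda/t^3}\le\Lambda/2+C/t^3$. Substituting in the formula for $a'$ proves (6). ∎

For the next lemma, a *source* is a rule that assigns a positive density $\nu_i$ to the $i$-th reading, given the history and the next site. We couple its readings $y_i$ with readings $y'_i$ from $P$ at the same sites. At each step, both readings take the same uniformly random quantile of their own conditional law. Each sequence determines the other step by step. The sites may therefore be chosen by a deterministic policy fed either sequence. Let
$$K=\mathbb E\log\frac{\prod_i\nu_i(y_i)}{p_{1,S}(y_S)}.$$

**Lemma 6.3 (Coupling along an Adaptive Route):** Suppose that $P$ is $\kappa$-stable, $-\nabla^2\log p_1\succeq\alpha I$, and $K<\infty$. Then $\mathbb E|y_S-y'_S|^2\le2K/\alpha$. Hence, with $C=C(\kappa,\alpha)$,
$$\mathbb E|G_P(S,y)-G_P(S,y')|\le C\omega(K).$$

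*Proof:* We adapt [17], [18] to an adaptive order. The quantity $K$ is a relative entropy between transcripts, and $P_1$ has Gaussian tails. Thus $\mathbb E|y_S|^2<\infty$.

Write $U_S=-\log p_{1,S}$. Marginalization preserves $\alpha$-strong convexity of the potential [20]. Given the past, let $\Phi_i$ be the increasing map with $y_i=\Phi_i(y'_i)$, and let $j_i$ be its derivative at $y_i'$. The change of variables formula and convexity give
$$K=\mathbb E\Big[U_S(y)-U_S(y')-\sum_i\log j_i\Big]\ge\mathbb E\Big[\sum_i\partial_{v_i}U_S(y')(y_i-y'_i)+\frac\alpha2|y_S-y'_S|^2-\sum_i\log j_i\Big].$$

The derivative $\partial_{v_i}U_S(y')$ is the posterior mean of the noise at $v_i$, given the whole primed transcript. Its conditional expectation after $i$ steps is therefore the posterior mean at that time. This equals $-(\log f_i)'(y'_i)$, where $f_i$ is the conditional density of $y'_i$.

Conditionally on the first $i-1$ steps, the $i$-th term of the first sum thus has expectation
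$$-\int f_i'(s)(\Phi_i(s)-s)\,ds=\int f_i(s)(\Phi_i'(s)-1)\,ds.$$
The boundary terms vanish along suitable sequences, because $f_i(s)(\Phi_i(s)-s)$ is integrable. Since $j_i-1-\log j_i\ge0$, the first claim follows. The second follows from Lemma 6.1(b). ∎

**Lemma 6.4 (Robustness of the Plans):** Put $u_P=I_P(S_P)$ for an open-loop plan. Put $u_P=\mathrm{OPT}^*_P$ for a closed-loop plan under the hypothesis of Theorem 4.3(b). There is a constant $\lambda_0>0$ such that, for $\lambda\le\lambda_0$ and every law $\nu$ of $y$, the plan $\pi_P$ satisfies
$$\mathbb E_\nu G_P(S,y)\ge u_P-C\lambda n-\frac C\lambda D(\nu\|P_1). \tag{8}$$
In the closed-loop case, where constants may depend on $\alpha$, we also have
$$\mathrm{OPT}^*_P\ge\mathrm{OPT}^*_Q-C\omega\big(D(Q_1\|P_1)\big). \tag{9}$$

*Proof:* For a fixed set $S$, Lemma 6.1 gives
$$|\mathbb E_\nu G_P(S,y)-I_P(S)|\le C\omega\big(D(\nu\|P_1)\big). \tag{10}$$
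Since $\omega(K)\le\lambda n+2K/\lambda$ for $\lambda\le1$, this proves the open-loop case.

For the closed-loop case, let $W(H)$ be the minimum of $\mathbb E_P[e^{-\lambda G_P}\mid H]$ over feasible continuations of a history $H$. It is positive and bounded, because $G_P\ge-n/2$. Define a source by tilting the conditional density of the next reading under $P$ by $W$ of the extended history.

The normalizing constant of this tilt is at least $W(H)$. Also $W(H)\le e^{-\lambda G_P(H)}$, since stopping is allowed. The likelihood ratio therefore telescopes, and every feasible policy has
$$K\le-\lambda\,\mathbb EG_P(S,y)-\log W(\emptyset)<\infty.$$
Choose the sites by any deterministic policy $\pi$ fed with $y'$. Lemma 6.3 gives
$$-\log W(\emptyset)\ge K+\lambda I_P(\pi)-C\lambda\omega(K)\ge\lambda I_P(\pi)-C\lambda^2n$$
for $\lambda\le\lambda_0$. Take the supremum over $\pi$. The entropy variational inequality, applied to $\pi_P$, states that
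$$\lambda\,\mathbb E_\nu G_P(S,y)\ge-\log W(\emptyset)-D(\nu\|P_1).$$
This proves (8).

For (9), use the conditional laws of $Q_1$ as the source, so that $K\le D(Q_1\|P_1)$. Choose the sites by any deterministic policy $\pi$ fed with $y$. The primed transcript is that of a feasible policy under $P$. By (2) and Lemma 6.3,
$$I_Q(\pi)\le\mathbb EG_P(S,y)\le\mathrm{OPT}_P^*+C\omega(K).\qquad∎$$

We now set up the lower bounds. Let $V_0,V_1$ be the two halves of $V$. For an absolute constant $q$ and all large $T$, there is a $q$-regular bipartite graph between them whose second singular value is at most $q/2$. One may take the double cover of an expander from [22]. Let $A$ be its adjacency matrix and put $\beta=1/(16q)$.

A *code* is a subgroup of $\{\pm1\}^T$. Given a code $\mathcal C$ and a side $\theta\in\{0,1\}$, define a prior by
$$\xi=\Gamma+\beta\zeta,\qquad\Gamma\sim N\big(0,\,I+A/(2q)\big). \tag{11}$$
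The vector $\zeta$ is a uniform codeword on $V_\theta$ and a uniform sign vector on $V_{1-\theta}$. These two parts and $\Gamma$ are independent. The code makes one half less informative, and $\Gamma$ penalizes reading from both halves.

Let $i_*>0$ be the capacity of the binary channel $s\mapsto\beta s+N(0,2)$. A family of codes is *$\delta$-hidden* if it has two properties:

- For each code, $T$ independent uses of this channel, with input restricted to the code, have capacity at most $T(i_*-\delta)$.
- For every set of at most $\delta T$ coordinates, at least $9/10$ of the codes have a uniform marginal on that set.

By symmetry and concavity of mutual information, these capacities are attained by uniform inputs.

**Lemma 6.5 (Hidden Codes Force Regret):** Draw $\theta$ uniformly, and draw $\mathcal C$ uniformly from a $\delta$-hidden family with $\delta T\ge10(q+1)$. Every policy has average regret at least $c\delta^2T$ on the priors (11).

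*Proof:* Reading all of $V_{1-\theta}$ gives $I^*=T(\frac12\log2+i_*)$. Let $\mathcal R$ be $I^*$ minus the policy's average payoff. It suffices to bound $\mathcal R$ from below.

*Step 1: reading both halves is costly.* Call a reading *dirty* if a neighbor of its site in the bipartite graph was read earlier. Otherwise call it *clean*. Let $J$ be the number of dirty readings plus $T-|S|$. The gain of a reading at $v$ is
$$I(\zeta;y_v\mid\text{past})+I(\Gamma;y_v\mid\zeta,\text{past}).$$
For a clean reading, $\Gamma_v+w_v\sim N(0,2)$ is independent of $\zeta$ and the past. Its gain is at most $i_*+\frac12\log2$.

For a dirty reading, condition on $\zeta$ and the past. Then $y_v$ is Gaussian with variance between $1$ and $2-1/(8q^2)$. The second term is therefore at most $\frac12\log2-1/(32q^2)$. The conditional mean is
$$\beta\zeta_v+\sum_ua_u(y_u-\beta\zeta_u),$$
where $\sum_u|a_u|\le1$ by diagonal dominance of $2I+A/(2q)$. The part that depends on $\zeta$ is bounded by $2\beta$. So the first term is at most $2\beta^2=1/(128q^2)$.

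Thus every reading gains at most $1$, and
$$\mathcal R\ge c\,\mathbb EJ. \tag{12}$$

Suppose there are $n_0$ and $n_1$ clean sites in the two halves. No edge joins them, and $n_0+n_1=T-J$. The expander mixing lemma gives
$$4n_0n_1\le(T-n_0)(T-n_1)=(n_1+J)(n_0+J).$$
Hence $\min(n_0,n_1)\le J$, and $j:=\min_i|S\cap V_i|\le2J$.

*Step 2: the first readings do not identify the better half.* Put $m=\lfloor\delta T/(5(q+1))\rfloor$. Let $V_s$ be the half that contains more of the first $m$ readings, with ties broken arbitrarily. If the policy stops earlier, use all its readings.

Compare with the null prior, in which all signs are independent. A transcript has the same likelihood under (11) as under the null whenever the code is uniform on the coordinates read. Under the null, the transcript is independent of $(\theta,\mathcal C)$. Therefore $\Pr(s=\theta)\ge\frac9{10}\cdot\frac12$.

*Step 3: bounding the payoff.* Enlarge the transcript by revealing all readings in $V_s$ immediately after the first $m$ readings. The policy's choices stay the same.

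First reveal the sites of $V_s$ that are neither read nor adjacent to a read site. Their variables $\Gamma_v+w_v$ are independent $N(0,2)$ variables, independent of $\zeta$ and the past. This block gains at most $I^*-\delta T\,\mathbf 1\{s=\theta\}$. The first $m$ readings and the rest of $V_s$ gain at most $(q+1)m$.

The number of later readings outside $V_s$ is at most $2Tj/m$. This is immediate if $j\ge m/2$. If $j<m/2$ and there are later readings, then $V_s$ has more than $j$ readings, so the other half has exactly $j$.

Combining these bounds gives
$$\mathcal R\ge\tfrac9{20}\delta T-(q+1)m-\frac{4T}m\mathbb EJ\ge\frac{\delta T}4-\frac C\delta\,\mathbb EJ.$$
Together with (12) and $\delta\le1$, this yields $\mathcal R\ge c\delta^2T$. ∎

### B. Proof of Theorems

**Proof of Theorem 4.1:** Assume $P\ne\tilde P$, and use the notation of Lemma 6.2. The gradient bound in the proof of Lemma 6.1(b) gives $b(t)\le Cn/t$. The Poincaré inequality gives $a(t)\le Ct\,b(t)\le Cn$. Choose $C_0$ so that
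$$B(t):=\log\big(C_0n/a(t)\big)\ge1\qquad\text{for all }t\ge\tfrac12.$$

Integrate the lower bound in (6) over $[1/2,1]$. By (5), this gives $B(1)\ge cN(1)-C$. Hence
$$N(1)\le CB(1). \tag{13}$$
Now integrate the upper bound in (6) from $1$ to $t\le2\tau$. By (5) and (13), we get $B(t)\le CB(1)\log(2\tau)$. Therefore
$$D(P_\tau\|\tilde P_\tau)\ge\frac12\int_\tau^{2\tau}b(t)\,dt\ge c\int_\tau^{2\tau}\frac{a(t)}t\,dt\ge cn\,e^{-CB(1)\log(2\tau)}.$$
On the other hand, the logarithmic Sobolev inequality for $\tilde P_1$ and (13) give
$$D(P_1\|\tilde P_1)\le Cb(1)=CN(1)a(1)\le CnB(1)e^{-B(1)}\le Cne^{-B(1)/2}.$$
Eliminating $B(1)$ proves the theorem. ∎

**Proof of Theorem 4.2:** The expected survey size is $\rho n\le\varepsilon n$. Let $P^\circ$ attain the minimum in (1).

*Step 1: the simulated data are close to a sample of $P^\circ_\tau$.* By Lemma 6.1(a), we can couple $y$ with $y^\circ\sim P^\circ_1$ so that $\mathbb E|y-y^\circ|^2\le C\eta n$. We take $y^\circ$ conditionally independent of everything else given $y$.

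By the same lemma, the coordinates of $y^\circ$ are uniformly sub-Gaussian. Thus $\mathbb E(|y^\circ_v|-\ell)_+^2\le Ce^{-\ell}$. The clipping error is $1$-Lipschitz, so $\mathbb E|\bar y-y^\circ|^2\le C\eta n$. By (3), the vector $x^\circ=y^\circ+(x-\bar y)$ has law $P^\circ_\tau$, and $\mathbb E|x-x^\circ|^2\le C\eta n$.

*Step 2: removing the dependence on $\hat P$.* Let $X$ have law $\mu$, and let $\mu_P$ be its conditional law given $\hat P=P$. Then
$$\mathbb ED(\mu_{\hat P}\|P_t^\circ)=D(\mu\|P_t^\circ)+I(X;\hat P)\le D(\mu\|P_t^\circ)+\log M. \tag{14}$$
Apply the transport inequality of Lemma 6.1(a) conditionally on $\hat P$, first to $x^\circ$ and then to $y$. This gives $x'\sim P^\circ_\tau$ and $y'\sim P_1^\circ$, each independent of $\hat P$, with
$$\mathbb E|x-x'|^2\le C\tau\eta n,\qquad\mathbb E|y-y'|^2\le C\eta n.$$

*Step 3: fitting and reversing the noise.* Lemma 6.1(b) and the definition of $\hat P$ give
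$$\mathbb ED(P^\circ_\tau\|\hat P_\tau)=\mathbb E\log\frac{p^\circ_\tau}{\hat p_\tau}(x')\le\mathbb E\log\frac{p^\circ_\tau}{\hat p_\tau}(x)+Cn\sqrt\eta\le Cne^{-\ell/2}.$$
Our parameters satisfy $\log(2\tau)\le C\sqrt\ell$. Theorem 4.1 and Jensen's inequality therefore give
$$\mathbb ED(P_1^\circ\|\hat P_1)\le C\delta n,\qquad\delta:=e^{-c_1\sqrt\ell},$$
for a constant $c_1=c_1(\kappa)\in(0,1/2]$. Note that $\sqrt\eta\le\delta$.

*Step 4: returning to the truth.* For each $P\in\mathcal P$, compare $y$ with $y^\circ$ using Lemma 6.1(b):
$$D(Q_1\|P_1)=D(Q_1\|P_1^\circ)+\mathbb E\log\frac{p_1^\circ}{p_1}(y)\le D(P_1^\circ\|P_1)+Cn\sqrt\eta.$$
Let $\nu_P$ be the law of $y$ given $\hat P=P$. Using (14) and comparing $y$ with $y'$ gives
$$\mathbb ED(\nu_{\hat P}\|\hat P_1)\le\eta n+\mathbb E\log\frac{p_1^\circ}{\hat p_1}(y)\le\mathbb ED(P_1^\circ\|\hat P_1)+Cn\sqrt\eta.$$
We conclude that
$$\mathbb ED(Q_1\|\hat P_1)+\mathbb ED(\nu_{\hat P}\|\hat P_1)\le C\delta n. \tag{15}$$

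By (2) and (10), $|I_P(S)-I_Q(S)|\le C\omega(D(Q_1\|P_1))$ for every $S$. Since $\omega$ is concave, (15) bounds the expected maximum error by $Cn\sqrt\delta$. ∎

**Proof of Theorem 4.3:** First let Algorithm 2 run to completion, ignoring its halting rule. Call the resulting payoff $I_{\rm full}$.

Let $Z$ be the transcript of $\pi_{\hat P}$, including the stored readings that it uses, and let $S$ be its set of sites. Writing $f$ for conditional densities of $Z$, we have
$$I_{\rm full}\ge I(\xi;Z\mid\hat P)=\mathbb E\log f(Z\mid\xi,\hat P)-\mathbb E\log f(Z\mid\hat P).$$

For fixed $\xi$ and $\hat P$, the product $\prod_{v\in S}\varphi_1(y_v-\xi_v)$ is a probability density on transcripts. Nonnegativity of relative entropy gives
$$\mathbb E\log f(Z\mid\xi,\hat P)\ge-\frac{\mathbb E|S|}2\log(2\pi e)-\frac12\,\mathbb E\sum_{v\in S}(w_v^2-1).$$
Sites outside $R$ have fresh noise and contribute zero to the last expectation. Sites in $R$ contribute at most $\mathbb E\sum_{v\in R}w_v^2\le\varepsilon n$.

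Data processing gives
$$-\mathbb E\log f(Z\mid\hat P)\ge-\mathbb E\log\hat p_{1,S}(y_S)-\mathbb ED(\nu_{\hat P}\|\hat P_1).$$
Add these two bounds. Then apply (8) to $\nu_{\hat P}$ with $\lambda=\lambda_0\sqrt\delta$, and use (15):
$$I_{\rm full}\ge\mathbb EG_{\hat P}(S,y)-C\delta n-\varepsilon n\ge\mathbb Eu_{\hat P}-Cn\sqrt\delta.$$
In case (a), the proof of Theorem 4.2 gives $\mathbb Eu_{\hat P}\ge\gamma\,\mathrm{OPT}_Q-Cn\sqrt\delta$. In case (b), (9) and (15) give $\mathbb Eu_{\hat P}\ge\mathrm{OPT}^*_Q-Cn\sqrt\delta$.

It remains to restore the halting rule. By the triangle inequality, the full route costs at most $T$ plus the survey cost plus the diameter of $V$. Each reading costs at least one. Since $\varepsilon\ge\eta\ge(\log2)/n$, the number $m$ of omitted readings satisfies
$$\mathbb Em\le hn\sqrt\varepsilon+h\sqrt{2n}+1\le Cn\sqrt\varepsilon.$$
Whether a reading is omitted is determined before it is taken. Its conditional gain is at most
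$$\tfrac12\log\big(1+\mathbb E[\xi_v^2\mid\text{past}]\big)\le\mathbb E[\xi_v^2\mid\text{past}]^{1/2}.$$
The coupling with $y^\circ$ gives $\mathbb E_Q|\xi|^2\le\mathbb E|y|^2\le Cn$. By Cauchy–Schwarz, the total omitted gain is at most $(\mathbb Em\cdot\mathbb E_Q|\xi|^2)^{1/2}\le Cn\varepsilon^{1/4}$. Both $\sqrt\delta$ and $\varepsilon^{1/4}$ have the form $e^{-c\sqrt\ell}$, which completes the proof. ∎

**Proof of Theorem 4.4:** (a) Put $k=\lceil\sqrt{\log T}\rceil$ and $b=\lfloor T/k\rfloor$. Label $kb$ of the coordinates by $\{1,\dots,k\}\times\mathbb Z_b$, and leave the others free. For each $a\in\mathbb Z_b^k$, define a code by the $b$ disjoint parity checks
$$\prod_{i=1}^k\zeta_{(i,\,x+a_i)}=1,\qquad x\in\mathbb Z_b.$$
The priors (11) form a class with $M\le2T^k$. We verify that the codes are hidden and that the priors are stable.

*Marginals.* A set of coordinates that contains no complete check has a uniform marginal. For uniform $a$, a set of at most $\delta T$ coordinates contains a check with probability at most $b(\delta T/b)^k$. This is at most $1/10$ when $\delta\le(b/T)(10b)^{-1/k}$.

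*Capacity.* Consider the channel outputs $Y_1,\dots,Y_k$ on one check. Their density relative to the case of independent signs is $1+\prod_i\tanh(\beta Y_i/2)$. The one-dimensional marginals agree, so the loss of mutual information equals the relative entropy between these two laws.

On $[-1,1]$ we have $(1+z)\log(1+z)\ge z+z^2/3$. The loss per check is therefore at least $r^k/3$, where $r=\mathbb E\tanh^2(\beta Y_1/2)>0$ is an absolute constant. Together with the marginal bound, this makes the family $\delta$-hidden for $\delta=e^{-C\sqrt{\log T}}$. Lemma 6.5 gives the stated regret.

*Stability.* Condition on $\beta\zeta+N(0,I/2)$. The checks and the free signs remain independent of one another. On each check, the posterior is a product measure conditioned on a parity.

Let $p\le1/2$ be the largest probability, under that product measure, with which a sign takes its less likely value. The required parity has probability at least $p$, as one sees by conditioning on the other signs. The product measure has covariance at most $4pI$. After conditioning, the covariance is therefore at most $4I$.

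By (4), the negative log-density of $\beta\zeta+N(0,I/2)$ has Hessian at least $(2-16\beta^2)I\succeq I$. We obtain $\xi$ by adding an independent Gaussian vector with covariance $I/2+A/(2q)$, which lies between $0$ and $I$. Under convolution, the reciprocals of strong log-concavity constants add [20]. Thus $\xi$ is $\frac12$-strongly log-concave, and $\mathbb E\xi_v^2=1+\beta^2\le2$. Section V-B gives $\kappa=2$ and $\alpha=1/3$.

(b) By the Gilbert–Varshamov bound, there is a constant $\delta\in(0,i_*/2]$ such that, for all large $T$, some binary linear code has dimension at most $i_*T/2$ and dual distance greater than $\delta T$. All of its marginals on at most $\delta T$ coordinates are uniform. Its capacity is at most its entropy, which is at most $i_*T/2$.

This single code is a $\delta$-hidden family. Its two priors (11) are centered, with covariance at most $(3/2+\beta^2)I\preceq2I$. Lemma 6.5 gives regret at least $cT$. ∎
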